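# On the number of escort moments needed for Rényi variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a $\lambda$-exponential family, the Rényi divergence of order $\alpha=1-\lambda$ can be minimized from finitely many escort moments of the target. For Student families on $\mathbb R^d$, this order is below $1+2/d$, whereas importance sampling calls for $\alpha=2$. We ask how many moments a family needs in order to reach a prescribed order while staying at bounded divergence from all Gaussian targets. We show that, whatever the statistics and the base density, polynomially many moments suffice if and only if $\alpha=1+O(1/d)$, and that any fixed $\alpha>1$ requires exponentially many. For smooth statistics, we give an exact formula for the minimal number and find its growth rate, about $2.5^d$ for $\alpha=2$. Uncorrelated targets need only $(\alpha-1)d^2+O(d)$ smooth statistics, while for Cauchy targets and $\alpha=2$, finitely many suffice exactly when $d$ is odd.

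## 1 Introduction

Moment matching is one of the simplest ways to approximate a distribution. Over an exponential family, the minimizer of the inclusive Kullback-Leibler divergence is determined by the expectation of the sufficient statistics [15]. The target is thus accessed through a list of integrals fixed in advance. For Gaussian approximations on $\mathbb R^d$, this list has length $d(d+3)/2$.

Some applications require a stronger divergence. In importance sampling, the second moment of the weights is the exponential of the Rényi divergence of order $2$ between the target and the proposal [1]. This has motivated adaptive samplers that minimize this divergence by gradient steps [2].

The $\lambda$-exponential family of Wong and Zhang [16] extends moment matching to Rényi divergences. Guilmeau, Chouzenoux and Elvira [8] proved that a member of this family minimizes the divergence of order $\alpha=1-\lambda$ if its escort moments agree with those of the target. Their main example is the Student family with $\nu$ degrees of freedom, which uses $d(d+3)/2$ moments and has

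$$\alpha=1+\frac{2}{\nu+d}.$$

This result underlies the importance sampler of [7]. However, the order tends to $1$ as the dimension grows, for every choice of $\nu$.

It is natural to ask whether better statistics remove this limitation. The monomials up to an even degree larger than $(\alpha-1)d$ reach the order $\alpha$, but for $\alpha=2$ there are roughly $4^d$ of them. Later works provide algorithms for a given generalized exponential family [12, 14], or identify the divergences compatible with ordinary moment equations [3]. We know of no lower bound on the size of the family. We therefore ask: *how many escort moments are needed to keep the Rényi divergence of order $\alpha$ bounded over all Gaussian targets?* The bound may depend on $d$ and $\alpha$ in any way, so this is a weak requirement.

We obtain the following answers.

- $(i)$ For arbitrary measurable statistics, polynomially many moments suffice if and only if $\alpha=1+O(1/d)$. A fixed order requires exponentially many.
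- $(ii)$ Every family with smooth statistics can be replaced by one with monomial statistics, without increasing its size or its worst-case error. This yields an exact formula for the minimal number of smooth statistics, and its exponential growth rate.
- $(iii)$ Student families are optimal among smooth families of their size, and no smooth family of that size reaches $\alpha\ge 1+2/d$.
- $(iv)$ We characterize the Student targets that finitely many smooth statistics can handle.
- $(v)$ For uncorrelated Gaussian targets, the minimal number of smooth statistics is only quadratic in $d$.

Section 2 fixes the setting. Section 3 studies monomial families and reduces smooth families to them. Section 4 contains the bounds on the number of moments and compares them with earlier work. Section 5 concludes.

## 2 Preliminaries

#### Notation

Throughout, $\alpha>1$, $\lambda=1-\alpha$ and $s=1/(\alpha-1)$. Densities are taken with respect to the Lebesgue measure. We write $\mathcal G^d$ for the non-degenerate Gaussian densities on $\mathbb R^d$, $\mathcal G^d_{\rm diag}$ for those with diagonal covariance, and $\mathcal T^d_\nu$ for the Student densities with $\nu>0$ degrees of freedom.

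Affine maps are always invertible, and are called diagonal or triangular if their linear part is. The image of a density $\pi$ by such a map $g$ is $g_\#\pi$. The canonical basis is $(e_i)$, and $\mathbf 1=(1,\dots,1)$. For $b\in\mathbb N^d$, we use the multi-index notation $x^b$, $\partial^b$, $|b|$. For real $a\geq0$, we set $\binom{a+i}{i}=\prod_{m=1}^i(1+a/m)$.

### 2.1 The Rényi divergence and the $\lambda$-exponential family

The Rényi divergence is

$$RD_\alpha(\pi,q)=s\log\int\pi^\alpha q^{\lambda}\,dx .$$

It is unchanged when the same affine map is applied to both arguments.

**Definition 1.** Let $h:\mathbb R^d\to[0,\infty)$ and $T:\mathbb R^d\to\mathbb R^n$ be measurable. The *$\lambda$-exponential family* $\mathcal Q$ with base density $h$ and $n$ statistics $T$ consists of the probability densities

$$q(x)=h(x)\big(\vartheta_0+\langle\vartheta,T(x)\rangle\big)^{-s},$$

where the bracket is positive almost everywhere on $\{h>0\}$.

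The parametrization of [8, 16], under their support condition, corresponds to $\vartheta_0>0$. Our lower bounds hold for the possibly larger family above, and our constructions only use $\vartheta_0>0$.

The functions $q^\lambda$ lie in the span of $h^\lambda,h^\lambda T_1,\dots,h^\lambda T_n$. Let $\pi^{(\alpha)}\propto\pi^\alpha h^\lambda$ be the escort of $\pi$. When its moments exist,

$$RD_\alpha(\pi,q)=s\log\big(\vartheta_0+\langle\vartheta,\pi^{(\alpha)}(T)\rangle\big)+s\log\int\pi^\alpha h^\lambda\,dx ,$$

as in [8, Proposition 1]. Hence $n$ escort moments determine the best approximations of $\pi$.

**Definition 2.** The *worst-case error* of $\mathcal Q$ on a class $\mathcal C$ of targets is

$$\mathcal E(\mathcal C,\mathcal Q)=\sup_{\pi\in\mathcal C}\ \inf_{q\in\mathcal Q}RD_\alpha(\pi,q).$$

We denote by $N_\alpha(\mathcal C)$ the least $n$ such that some family with $n$ statistics has finite error, and set it to $+\infty$ if there is none.

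### 2.2 Staircases

**Definition 3.** A finite non-empty set $\Delta\subset\mathbb N^d$ is a *staircase* if $b-e_j\in\Delta$ whenever $b\in\Delta$ and $b_j>0$. It is *stable* if, in the same situation, we also have $b-e_j+e_i\in\Delta$ for all $i<j$. It is *admissible* if $(\alpha-1)\mathbf 1$ lies in the interior of the convex hull of $\Delta_{\rm ev}=\Delta\cap(2\mathbb N)^d$.

We write $\mathbb R[\Delta]$ for the span of the monomials $x^b$, $b\in\Delta$. For a staircase, this space is preserved by composition with diagonal affine maps. For a stable staircase, it is preserved by lower triangular affine maps.

## 3 Structural results on the $\lambda$-exponential family

We first state our smoothness assumption and two lemmas on spaces of functions. We then study monomial families and show that every smooth family degenerates to one of them.

### 3.1 Assumption and properties of spaces of statistics

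**Assumption 1.** On some non-empty open set, $h$ is positive, and $h$ and $T$ are $C^\infty$.

This covers piecewise smooth statistics, such as splines or the features of a ReLU network. We write $N^{\rm sm}_\alpha(\mathcal C)$ for the quantity of Definition 2 when only families satisfying Assumption 1 are allowed.

The first lemma is a form of the classical Wronskian argument.

**Lemma 1.** *Let $j\ge1$, and let $V$ be a finite-dimensional space of $C^j$ maps from an open ball $B$ to a Hilbert space. Set*

$$K_m(x)=\{f\in V:\ \partial^bf(x)=0\text{ for all }|b|\le m\}.$$

*If $K_{j-1}(x)=K_j(x)$ for all $x\in B$, then $K_j(x)$ is independent of $x$ on some smaller ball. In particular, its elements vanish on that ball.*

*Proof.* Equip $V$ with a scalar product. The linear map $J(x):f\mapsto(\partial^bf(x))_{|b|\le j-1}$ is $C^1$ in $x$. On a ball where its rank is maximal, the orthogonal projector $\Pi(x)$ onto its kernel is $C^1$.

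Let $\partial$ be a partial derivative in $x$. The hypothesis gives $(\partial J)\Pi=0$, so differentiating $J\Pi=0$ yields $J\,\partial\Pi=0$. Thus $\Pi\,\partial\Pi=\partial\Pi$, and $(\partial\Pi)\Pi=\partial\Pi$ by transposition. Differentiating $\Pi=\Pi^2$ now gives $\partial\Pi=2\,\partial\Pi$, so $\Pi$ is constant. $\square$

The second lemma adapts the argument showing that generic initial ideals are Borel-fixed [6, Chapter 15]. Maps act on polynomials by composition.

**Lemma 2.** *Let $\mathcal Z$ be a non-empty closed subset of the Grassmannian of $r$-dimensional spaces of polynomials of degree at most $D$. Suppose that $\mathcal Z$ is preserved by diagonal linear maps. Then it contains a space $\mathbb R[\Delta]$ such that, for all $b\in\Delta$ with $b_j>0$:*

- *$(i)$ if $\mathcal Z$ is preserved by translations, then $b-e_j\in\Delta$;*
- *$(ii)$ if $\mathcal Z$ is preserved by all invertible linear maps, then $b-e_j+e_i\in\Delta$ for $i<j$.*

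*Proof.* Choose rationally independent $0<w_1<\dots<w_d$, and order the monomials $x^b$ by their weights $\langle w,b\rangle$. By elimination, each $W\in\mathcal Z$ has a basis whose lowest monomials are distinct. Composing with $x\mapsto(t^{w_i}x_i)_i$ and letting $t\to0$ shows that the span of these monomials belongs to $\mathcal Z$. Among the monomial spaces in $\mathcal Z$, choose $\mathbb R[\Delta]$ with the least total weight $\sum_{b\in\Delta}\langle w,b\rangle$.

Let $u$ be the substitution $x_j\mapsto x_j+1$ in case $(i)$, and $x_j\mapsto x_j+x_i$ in case $(ii)$. The space $W=\mathbb R[\Delta]\circ u\in\mathcal Z$ has the basis $(x^b\circ u)_{b\in\Delta}$, and the highest monomial of $x^b\circ u$ is $x^b$. Process this basis by increasing weight, subtracting multiples of earlier elements until the lowest monomials are distinct. The highest monomials do not change.

By minimality of the total weight, the lowest and highest monomials of each resulting element coincide. Hence $W=\mathbb R[\Delta]$. The conclusion follows, because $x^b\circ u$ contains $x^{b-e_j}$, respectively $x^{b-e_j+e_i}$, with coefficient $b_j$. $\square$

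### 3.2 The example of monomial families

For a staircase $\Delta$, let $\mathcal Q_\Delta$ be the family with $h=1$ and the $|\Delta|-1$ statistics $x^b$, $b\in\Delta\setminus\{0\}$. The next result is a Newton polytope criterion of a classical type; compare [9].

**Proposition 1.** *The family $\mathcal Q_\Delta$ is non-empty if and only if $\Delta$ is admissible. In that case, it has finite error on $\mathcal G^d_{\rm diag}$, and also on $\mathcal G^d$ if $\Delta$ is stable.*

*Proof.* Set $P_\Delta=\sum_{b\in\Delta_{\rm ev}}x^b\geq 1$. Let $P\in\mathbb R[\Delta]$ be non-negative and non-zero, and let $b$ be a vertex of the convex hull of its exponents. The term of $P$ in $x^b$ is a limit of positive multiples of diagonal rescalings of $P$. It is therefore non-negative, so $b\in\Delta_{\rm ev}$. The weighted arithmetic-geometric mean inequality then gives $P\le CP_\Delta$.

Thus $\mathcal Q_\Delta$ is non-empty if and only if $P_\Delta^{-s}$ is integrable. With $|x_i|=e^{y_i}$, its integral is comparable to

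$$\int e^{-s\sigma(y)}\,dy,\qquad \sigma(y)=\max_{b\in\Delta_{\rm ev}}\langle b-(\alpha-1)\mathbf 1,y\rangle .$$

If $\Delta$ is admissible, then $\sigma(y)\ge c\|y\|$ for some $c>0$, and the integral converges. Otherwise $\sigma$ is bounded above on a tube around a half-line, and the integral diverges.

In the admissible case, $q\propto P_\Delta^{-s}$ is at finite divergence from the standard Gaussian $\pi$. Every Gaussian is $g_\#\pi$ for a lower triangular $g$, which can be taken diagonal for $\mathcal G^d_{\rm diag}$. By the invariance properties in Section 2.2, $g_\#q\in\mathcal Q_\Delta$, and the divergence is unchanged. $\square$

For even integers $A_1\ge\dots\ge A_d\ge2$, let $\Delta(A)$ consist of the exponents of the monomials that, for some $i$, involve only $x_1,\dots,x_i$ and have degree at most $A_i$. This is a stable staircase containing $0$ and the points $A_ie_i$. Sorting monomials by their last variable, we get

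$$|\Delta(A)|-1=\sum_{i=1}^d\binom{A_i-1+i}{i},\qquad\text{and }\Delta(A)\text{ is admissible if }\ \sum_{i=1}^d\frac1{A_i}<s. \tag{3.1}$$

We also need a lower bound on the size of a stable staircase. The points counted below are the lattice points of a Pitman-Stanley polytope [13]. What matters here is that the bound is log-concave and is exact for the staircase generated by a pure power.

**Lemma 3.** *If $\Delta$ is a stable staircase and $b\in\Delta$, then*

$$|\Delta|\ \ge\ F(b):=\prod_{i=1}^d\Big(1+\frac{b_i+\dots+b_d}{i}\Big).$$

*Proof.* Set $\beta_i=b_i+\dots+b_d$, and let $c\in\mathbb N^d$ have tail sums $u_i=c_i+\dots+c_d\le\beta_i$. List the variables of $x^b$ and of $x^c$, with multiplicity, by decreasing index. The second list is no longer than the first, and its indices are termwise no larger. Hence $c\in\Delta$.

Let $L_i$ count the integer sequences $u_1\ge\dots\ge u_i\ge0$ with $u_m\le\beta_m$ for all $m\leq i$, and set $L_0=1$. We have shown that $|\Delta|\ge L_d$.

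Fix $i$, and split a sequence into its entries larger than $\beta_i$ and the remaining ones. The second part is an arbitrary non-increasing sequence in $\{0,\dots,\beta_i\}$. If $E_m$ is the number of possible first parts of length $m$, then

$$L_i=\sum_{m=0}^{i-1}E_m\binom{\beta_i+i-m}{i-m},\qquad L_{i-1}=\sum_{m=0}^{i-1}E_m\binom{\beta_i+i-1-m}{i-1-m}.$$

Corresponding binomial coefficients have ratio $1+\beta_i/(i-m)\ge1+\beta_i/i$. Thus $L_i\ge(1+\beta_i/i)L_{i-1}$, and the result follows by induction. $\square$

### 3.3 Reduction to monomial families

We now examine a smooth family on small, elongated neighborhoods of a well-chosen point.

**Proposition 2.** *Let $\mathcal Q$ have $n$ statistics and satisfy Assumption 1. There exist a stable staircase $\Delta$ with $|\Delta|\le n+1$ and affine maps $g_k$ such that, for every density $\pi$:*

- *$(i)$ $\displaystyle\liminf_{k\to\infty}\inf_{q\in\mathcal Q}RD_\alpha((g_k)_\#\pi,q)\ge\inf_{q\in\mathcal Q_\Delta}RD_\alpha(\pi,q)$;*
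- *$(ii)$ if $\Delta$ is not admissible, then $\displaystyle\sup_{q\in\mathcal Q}\int\min((g_k)_\#\pi,q)\,dx\to0$.*

*The same holds with diagonal maps $g_k$ and a staircase that need not be stable.*

*Proof.* *Step 1: a polynomial limit.* Let $V$ be the span of $h^\lambda,h^\lambda T_1,\dots,h^\lambda T_n$ on the open set of Assumption 1. Choose a point and an order $D$ that minimize $\dim K_D(x)$. Near this point, $K_D=K_{D+1}$, by minimality and lower semicontinuity of the rank. Lemma 1 gives a ball $U$, with center $x_0$, on which the elements of $K_D(x_0)$ vanish.

Replace $V$ by its restriction to $U$. Its elements are now determined by their Taylor polynomials of order $D$ at $x_0$. By elimination, $V$ has a basis $f_1,\dots,f_r$, with $r\le n+1$, whose lowest-degree homogeneous Taylor terms $P_1,\dots,P_r$ are linearly independent. As $\varepsilon\to0$,

$$\varepsilon^{-\deg P_m}f_m(x_0+\varepsilon x)\to P_m(x)\quad\text{uniformly on compact sets.} \tag{3.2}$$

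The span $W$ of the $P_m$ is the least space of de Boor and Ron [4].

*Step 2: a monomial limit.* Apply Lemma 2 to the closure of the orbit of $W$ under all affine maps, or under the diagonal ones for the last statement. We obtain a staircase $\Delta$ with $|\Delta|=r$, which is stable in the first case. We also obtain affine maps $u_k$ and bases $(P_{k,b})_{b\in\Delta}$ of $W$ such that $P_{k,b}\circ u_k\to x^b$.

Let $B_k$ be the centered ball of radius $k$, and set $g_k=x_0+\varepsilon_ku_k$. By (3.2), for $\varepsilon_k$ small enough, $g_k(B_k)\subset U$ and $V$ has a basis $(f_{k,b})_{b\in\Delta}$ with $|f_{k,b}\circ g_k-P_{k,b}\circ u_k|\le1/k$ on $B_k$. Hence $f_{k,b}\circ g_k\to x^b$ pointwise.

*Step 3: limits of densities.* Take any $q_k\in\mathcal Q$, and set $\bar q_k=(g_k^{-1})_\#q_k$. On $B_k$, we can write

$$\bar q_k=\tau_k\Big(\sum_{b\in\Delta}\theta_{k,b}\,f_{k,b}\circ g_k\Big)^{-s},\qquad\tau_k>0,\quad\|\theta_k\|=1,$$

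with a non-negative bracket. Every subsequence has a further subsequence along which $\theta_k\to\theta$ and $\tau_k\to\tau\in[0,\infty]$. The polynomial $P=\sum_b\theta_bx^b$ is non-zero and non-negative, hence positive almost everywhere. So $\bar q_k\to\tau P^{-s}$ almost everywhere along this subsequence.

By Fatou's lemma, the limit has mass at most one. It is therefore either zero, or equal to $cq$ with $q\in\mathcal Q_\Delta$ and $0<c\le1$. Since $\lambda<0$, Fatou's lemma applied to $\pi^\alpha\bar q_k^\lambda$ proves $(i)$.

If $\Delta$ is not admissible, the limit is zero by Proposition 1. Dominated convergence gives $\int\min(\pi,\bar q_k)\,dx\to0$, which proves $(ii)$. $\square$

**Corollary 1.** *With $\Delta$ as in Proposition 2, we have $\mathcal E(\mathcal C,\mathcal Q_\Delta)\le\mathcal E(\mathcal C,\mathcal Q)$ for every class $\mathcal C$ preserved by affine maps. The diagonal version gives the same conclusion for classes preserved by diagonal affine maps.*

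## 4 The number of moments in variational inference

We now treat Gaussian, Student, and uncorrelated Gaussian targets in turn.

### 4.1 Gaussian targets

#### 4.1.1 Sharp results for smooth statistics

For $M>1$, let $a_i(M)>0$ solve $\binom{a+i}{i}=M$. It is non-increasing in $i$, and increases continuously from $0$ to $\infty$ with $M$. We define $M_{d,\alpha}$ by

$$\sum_{i=1}^d\frac1{a_i(M_{d,\alpha})}=\frac1{\alpha-1}. \tag{4.1}$$

**Proposition 3.** *We have*

$$N^{\rm sm}_\alpha(\mathcal G^d)=\min\{|\Delta|-1:\ \Delta\text{ is an admissible stable staircase}\}, \tag{4.2}$$

$$M_{d,\alpha}-1<N^{\rm sm}_\alpha(\mathcal G^d)\le\frac{d(d+3)}2\,M_{d,\alpha}. \tag{4.3}$$

*If a family satisfies Assumption 1 and has fewer than $N^{\rm sm}_\alpha(\mathcal G^d)$ statistics, then every density has affine images whose total variation distance to the whole family tends to $1$.*

*Proof.* Formula (4.2) follows from Proposition 1 and Corollary 1. The last statement then follows from Proposition 2$(ii)$. For (4.3), write $M=M_{d,\alpha}$ and $a_i=a_i(M)$.

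Let $\Delta$ be a stable staircase with $|\Delta|\le M$. The function $F$ of Lemma 3 is log-concave on $[0,\infty)^d$, strictly increasing along rays, and satisfies $F(a_ie_i)=M$. Suppose that some $b\in\Delta$ has $\rho=\sum_ib_i/a_i>1$. Then $b/\rho$ is a convex combination of the points $a_ie_i$, so

$$|\Delta|\ge F(b)>F(b/\rho)\ge M,$$

a contradiction. Thus $\Delta$ lies in the half-space $\sum_ib_i/a_i\le1$. By (4.1), the point $(\alpha-1)\mathbf 1$ is on the boundary of this half-space, so $\Delta$ is not admissible. This proves the lower bound.

Let $A_i$ be the least even integer strictly larger than $a_i$. By (3.1), $\Delta(A)$ is admissible, and

$$|\Delta(A)|-1\le\sum_{i=1}^d\binom{a_i+1+i}{i}=M\sum_{i=1}^d\Big(1+\frac{i}{a_i+1}\Big)\le\frac{d(d+3)}2M.\qquad\square$$

To state the growth rate, set $S(y)=(1+y)\log(1+y)-y\log y$. This is an increasing bijection of $(0,\infty)$.

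**Corollary 2.**

- *$(i)$ For fixed $\alpha>1$, we have $\frac1d\log N^{\rm sm}_\alpha(\mathcal G^d)\to c(\alpha)$, where $c(\alpha)>0$ is determined by*
$$\int_{c(\alpha)}^\infty\frac{dv}{v\,S^{-1}(v)}=\frac1{\alpha-1}.$$
- *$(ii)$ For fixed $t>0$, we have $N^{\rm sm}_{1+t/d}(\mathcal G^d)=\Theta\big(d^{2\lceil t/2\rceil}\big)$.*
- *$(iii)$ We always have $N^{\rm sm}_\alpha(\mathcal G^d)\ge d(d+3)/2$, with equality if and only if $\alpha=1+2/(\nu+d)$ for some $\nu>0$. In that case, on any class preserved by affine maps, $\mathcal T_\nu^d$ has the least worst-case error among families that satisfy Assumption 1 and have at most $d(d+3)/2$ statistics.*

*Proof.* See Appendix A. $\square$

**Remark 1.** Evaluating the integral numerically gives $e^{c(2)}\approx2.5$, against $4$ for the family of all monomials up to the required degree. The saving comes from treating the coordinates asymmetrically. For $d=2$ and $\alpha=2$, an optimal choice is $T=(x_1,x_2,x_1^2,x_1x_2,x_2^2,x_1^3,x_1^4)$, which has $7$ components instead of $14$.

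#### 4.1.2 A lower bound for arbitrary statistics

Irregular statistics can be more efficient than smooth ones, as Proposition 6 will show. They cannot, however, avoid exponential growth. The proof uses the classical smoothing effect of projections in generic directions [11].

**Proposition 4.** *Let $i,j,l$ be positive integers with $j<(\alpha-1)l$ and $i+j+l<d/2$. Then*

$$N_\alpha(\mathcal G^d)+1\ge\binom{i+j}{j}.$$

*Proof.* Let $\mathcal Q$ have $n$ statistics and finite error on $\mathcal G^d$. Then $h>0$ almost everywhere. Let $V$ be the span of $h^\lambda,h^\lambda T_1,\dots,h^\lambda T_n$, and choose a bounded set $E$ of positive measure on which these functions are bounded. Set $k=i+l$.

*Step 1: smoothing.* Let $u$ be bounded and compactly supported, and let $H$ be a $k$-dimensional subspace. The projection $x\mapsto\int_{H^\perp}u(x+x')\,dx'$, defined on $H$, has Fourier transform $\hat u|_H$. Averaging over uniformly distributed $H$ and using polar coordinates gives

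$$\iint_H|\hat u(\xi)|^2\|\xi\|^{d-k}\,d\xi\,dH=C\int_{\mathbb R^d}|\hat u|^2\,d\xi<\infty .$$

The inner integral is thus finite for almost every $H$. Since $2j+k<d-k$ and $\hat u$ is bounded, the Cauchy-Schwarz inequality gives $\int_H(1+\|\xi\|)^j|\hat u|\,d\xi<\infty$. The projection then has a $C^j$ version.

Fix $H$ such that the projection $\omega$ of the indicator $1_E$ is $C^j$, and so is the projection $\tilde f$ of $f1_E$ for every $f\in V$. Choose a ball $U\subset H$ on which $\omega\ge c>0$, and set $\tilde V=\{\tilde f|_U:f\in V\}$. Shrink $U$ until $\dim\tilde V$ is minimal, so that no non-zero element of $\tilde V$ vanishes on a non-empty open subset of $U$. Shrink it again so that the Taylor maps of orders $j-1$ and $j$ on $\tilde V$ have constant rank over $U$.

For $f=q^\lambda$ with $q\in\mathcal Q$, we have $\tilde f\ge0$. Jensen's inequality on each fiber gives

$$\int_U\tilde f^{-s}\,dx\le c^{-s-1}\int_Eq\,dx\le c^{-s-1}.$$

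Hence $\sup_U\tilde f\ge c'$, with $c'>0$ independent of $q$.

*Step 2: thin targets force vanishing.* Fix an $i$-dimensional subspace $Y\subset H$. Write the points of $H$ as $(y,z)$, where $y\in Y$ and $z\in\mathbb R^l$ is the orthogonal coordinate. Let $B\times B'\subset U$ be a product of open balls, and set

$$K_m(z)=\{v\in\tilde V:\ \partial_z^bv(\cdot,z)=0\text{ on }B\text{ for all }|b|\le m\}.$$

We claim that $K_j(z_0)\neq\{0\}$ for every $z_0\in B'$.

Let $\pi_\varepsilon$ be the Gaussian on $\mathbb R^d$ under which $z\sim\mathcal N(z_0,\varepsilon^2I_l)$ and the other coordinates are independent and standard. As the error is finite, there are $f_\varepsilon=q_\varepsilon^\lambda$ such that $\int\pi_\varepsilon^\alpha f_\varepsilon\,dx$ is bounded. On $E\cap\{\|z-z_0\|\le\varepsilon\}$, the density $\pi_\varepsilon$ is at least a constant times $\varepsilon^{-l}$. Therefore $v_\varepsilon=\tilde f_\varepsilon/\sup_U\tilde f_\varepsilon$ satisfies

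$$\int_B\int_{\|w\|\le1}|v_\varepsilon(y,z_0+\varepsilon w)|\,dw\,dy=O(\varepsilon^{(\alpha-1)l})=o(\varepsilon^j).$$

The $v_\varepsilon$ lie on the unit sphere of the finite-dimensional space $\tilde V$. Their Taylor expansions of order $j$ in $z$ thus have remainders $o(\varepsilon^j)$, uniformly. Since all norms are equivalent on polynomials in $w$ of degree at most $j$, we get

$$\varepsilon^{|b|}\int_B|\partial_z^bv_\varepsilon(y,z_0)|\,dy=o(\varepsilon^j),\qquad|b|\le j.$$

Any limit point of $v_\varepsilon$ as $\varepsilon\to0$ is then a non-zero element of $K_j(z_0)$.

*Step 3: vanishing to exact order.* View $\tilde V$ as a space of $C^j$ maps from $B'$ to $L^2(B)$. If $K_{j-1}=K_j$ throughout $B'$, Lemma 1 and Step 2 give a non-zero element vanishing on an open set, which is excluded. So there are $z\in B'$ and $v\in K_{j-1}(z)\setminus K_j(z)$. For some $y\in B$, the Taylor polynomial of order $j$ of $v$ at $(y,z)$ is a non-zero form of degree $j$ that is constant along $Y$.

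For $x\in U$, let $W(x)$ be the space of forms of degree $j$ that occur as Taylor polynomials of order $j$ at $x$ of elements of $\tilde V$. It varies continuously with $x$, because the ranks are constant. The set of $x$ for which $W(x)$ contains a non-zero form constant along $Y$ is therefore closed in $U$. It is also dense, since $B\times B'$ was arbitrary. Hence it equals $U$, for every $Y$.

*Step 4: counting.* Fix $x\in U$. Consider the spaces of forms of degree $j$ on $H\simeq\mathbb R^k$ that have dimension $\dim W(x)$ and contain, for each $i$-dimensional $Y$, a non-zero form constant along $Y$. They form a non-empty closed set preserved by invertible linear maps. Let $\mathbb R[\Delta]$ be given by Lemma 2$(ii)$.

Taking $Y=\operatorname{span}(e_1,\dots,e_i)$ shows that $\mathbb R[\Delta]$ contains a monomial of degree $j$ in $x_{i+1},\dots,x_k$. It then contains all $\binom{i+j}j$ monomials of degree $j$ in $x_1,\dots,x_{i+1}$. Since $|\Delta|=\dim W(x)\le n+1$, the proof is complete. $\square$

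**Corollary 3.**

- *$(i)$ For all $d$ and $\alpha>1$, we have $N_\alpha(\mathcal G^d)+1\ge2^{\frac{\alpha-1}{4\alpha}d-\alpha}$.*
- *$(ii)$ For a sequence of orders $\alpha_d>1$, the number $N_{\alpha_d}(\mathcal G^d)$ is bounded by a polynomial in $d$ if and only if $\alpha_d=1+O(1/d)$.*

*Proof.* $(i)$ We may assume that the exponent is positive. Take $i=\lfloor d/4\rfloor$, $l=\lfloor d/(4\alpha)\rfloor$ and $j=\lceil(\alpha-1)l\rceil-1$. Then $j$ is at least the stated exponent, and $j+l<d/4$. Proposition 4 applies, and $\binom{i+j}j\ge2^j$ because $j\le i$.

$(ii)$ If $d(\alpha_d-1)<2k$ for all $d$, the monomials of degree at most $2k$ suffice, by (3.1) and Proposition 1. Otherwise $d(\alpha_d-1)$ is unbounded. For each fixed $j$, Proposition 4 then applies with $i=l=\lfloor d/8\rfloor$ for infinitely many $d$, and gives a lower bound of order $d^j$. $\square$

### 4.2 Student targets

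By Corollary 1 and (4.2), Student targets need at least as many smooth statistics as Gaussian ones. Their tails also limit the degree of the statistics, which creates a parity obstruction.

**Proposition 5.** *The number $N^{\rm sm}_\alpha(\mathcal T_\nu^d)$ is finite if and only if there is an integer $k$ with*

$$(\alpha-1)d<2k<(\alpha-1)d+\alpha\nu. \tag{4.4}$$

*In particular, $N^{\rm sm}_2(\mathcal T_1^d)$ is finite if and only if $d$ is odd.*

*Proof.* Let $\pi$ be the standard Student density. A non-zero non-negative polynomial $P$ has even degree $2k$, and its average over the sphere of radius $r$ is of order $r^{2k}$ for large $r$. Hence $\int\pi^\alpha P\,dx$ is finite exactly when $2k<\alpha(\nu+d)-d$, which is the right-hand inequality in (4.4).

If a smooth family has finite error, Corollary 1 provides such a polynomial with both $\pi^\alpha P$ and $P^{-s}$ integrable. The second condition forces $2ks>d$, which is the left-hand inequality.

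Conversely, under (4.4), the density $q\propto(1+\|x\|^2)^{-ks}$ is at finite divergence from $\pi$. All its affine images belong to the family of monomials of degree at most $2k$. $\square$

### 4.3 Uncorrelated Gaussian targets

The exponential cost disappears when the principal axes of the target are known.

**Proposition 6.**

- *$(i)$ We have $(\alpha-1)d^2<N^{\rm sm}_\alpha(\mathcal G^d_{\rm diag})\le(\alpha-1)d^2+2d$.*
- *$(ii)$ For every $\alpha>1$, we have $N_\alpha(\mathcal G^d_{\rm diag})\le2d$, with continuous statistics and $h=1$.*

*Proof.* $(i)$ Let $A$ be the least even integer strictly larger than $(\alpha-1)d$. The staircase of the powers $x_i^m$, $m\le A$, is admissible and gives $dA$ statistics. Proposition 1 yields the upper bound.

For the lower bound, Corollary 1 reduces us to an admissible staircase $\Delta$. Let $\|c\|_0$ be the number of non-zero entries of $c$, and set

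$$p_i=\sum_{c\in\Delta,\ c_i>0}\frac1{\|c\|_0}>0,\qquad\text{so that}\qquad\sum_ip_i=|\Delta|-1 .$$

If $b\in\Delta_{\rm ev}$, then $\Delta$ contains all $c\le b$. Therefore

$$p_i\ge b_i\int_0^1\prod_{m\ne i}(1+tb_m)\,dt\ge b_i\Big(1+\frac12\sum_{m\ne i}b_m\Big)\ge b_i\|b\|_0 .$$

It follows that $\sum_ib_i/p_i\le1$ on $\Delta_{\rm ev}$, and admissibility gives $(\alpha-1)\sum_i1/p_i<1$. By the Cauchy-Schwarz inequality, $\sum_ip_i>(\alpha-1)d^2$.

$(ii)$ See Appendix B. $\square$

### 4.4 Discussion and comparison with existing results

#### 4.4.1 The particular case of Student families

In [8], the relation $\alpha=1+2/(\nu+d)$ comes from the form of the Student density. Corollary 2$(iii)$ shows that it describes every order $\alpha>1$ available to a smooth family of that size. Corollary 3 shows that the scale $\alpha-1=O(1/d)$ is shared by all families of polynomial size. For $k=1$, the right-hand inequality in (4.4) is the compatibility condition of [8, Proposition 4].

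These bounds concern a family fixed before the target is seen. The difficult targets are very thin in some directions, and we give no rate in terms of their condition number. An algorithm that repeatedly changes its statistics, for instance by rotating those of Proposition 6$(i)$, is not covered. Our constructions establish the right number of moments, but we do not claim that their finite error is small.

#### 4.4.2 Comparison with results in algebraic geometry

The closest precedent for the method of Section 3 is due to de Fernex, Ein and Mustață [5]. They bound the colength of an ideal from below in terms of its log canonical threshold, a local integrability exponent. They degenerate the ideal to a monomial one, and then compare a number of monomials with a volume.

Here integrability is required at infinity, and a staircase may fill only a tiny part of its convex hull. No volume bound of that type holds, as Proposition 6$(i)$ shows. The exponential growth comes instead from stability, through Lemma 3.

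## 5 Conclusion

We have quantified the cost of escort moment matching at a prescribed Rényi order. Over Gaussian targets, this cost is polynomial only for orders within $O(1/d)$ of $1$, and it is exponential at every fixed order above $1$. For smooth statistics, monomial families are optimal and the growth rate is explicit.

For arbitrary measurable statistics, we have proved exponential growth but have not determined its rate. Whether this rate equals $c(\alpha)$ remains open. It would also be useful to know how many moments suffice when the condition number of the target is bounded and the accuracy is prescribed.

## A Proof of Corollary 2

$(i)$ Since $\int_0^i\log(1+a/t)\,dt=iS(a/i)$, comparing a sum with an integral gives

$$iS(a/i)-S(a)\le\log\binom{a+i}i\le iS(a/i).$$

Fix $t\in(0,1]$ and $y>0$, and take $i=\lceil td\rceil$ and $a=yd$. As $S(yd)=O(\log d)$, we obtain $\frac1d\log\binom{a+i}i\to tS(y/t)$. By monotonicity, for each $c>0$,

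$$a_{\lceil td\rceil}(e^{cd})/d\to t\,S^{-1}(c/t).$$

Since $a_i\ge a_d$, the ratios $d/a_i(e^{cd})$ are uniformly bounded. Bounded convergence yields

$$\sum_{i=1}^d\frac1{a_i(e^{cd})}\to\int_0^1\frac{dt}{t\,S^{-1}(c/t)}=\int_c^\infty\frac{dv}{v\,S^{-1}(v)}.$$

The limit decreases strictly and continuously from $\infty$ to $0$ as a function of $c$. By (4.1), $\frac1d\log M_{d,\alpha}\to c(\alpha)$, and (4.3) gives the claim.

$(ii)$ Set $k=\lceil t/2\rceil$. By (3.1), the choice $A=(2k+2,2k,\dots,2k)$ is admissible, and it uses $O(d^{2k})$ statistics.

Conversely, choose $\eta\in(0,1)$ with $t(1-\eta)>2k-2$, and set $i=\lceil\eta d\rceil$. An admissible stable staircase has a point $b\in\Delta_{\rm ev}$ with $b_i+\dots+b_d\ge t(1-\eta)$. This sum is even, so it is at least $2k$. Lemma 3 gives

$$|\Delta|\ge\binom{2k+i}{i}\ge\frac{(\eta d)^{2k}}{(2k)!}.$$

$(iii)$ An admissible stable staircase has a point with $b_d\ge2$. It therefore contains $\Delta_2=\{b:|b|\le2\}$, which gives $d(d+3)/2$ statistics. The staircase $\Delta_2$ is admissible exactly when $(\alpha-1)d<2$.

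In that case, a non-negative quadratic $P$ with $P^{-s}$ integrable has a positive definite quadratic part and no zero. Thus $\mathcal Q_{\Delta_2}=\mathcal T^d_\nu$ with $\nu=2s-d$. The optimality statement follows from Corollary 1. $\square$

## B Proof of Proposition 6$(ii)$

We use two triadic measures of the kind studied by Kahane [10]. Fix $\gamma>\max(2,d/s)$. For $u\in(0,1/3]$, set $v=(1-2u)/(2-3u)$. Then $v\in[1/3,1/2)$ and $uv=(1-2u)(1-2v)$. By continuity, we can choose $u$ such that $uv=3^{-\gamma}$.

Call the intervals $3^k[m-\frac12,m+\frac12]$, with $k,m\in\mathbb Z$, triadic. Let $\rho_1$ be the atomless measure on $\mathbb R$ that gives mass $1$ to $[-\frac12,\frac12]$ and splits the mass of each triadic interval among its thirds in proportions $(u,1-2u,u)$. Define $\rho_2$ in the same way with $v$. Every triadic interval $I$ satisfies

$$\rho_1(I)\rho_2(I)=|I|^\gamma .$$

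Adjacent triadic intervals of equal length have comparable masses under each measure. Indeed, they lie in adjacent thirds of their smallest common ancestor, and in outer thirds at all later levels.

Set $R_m(x)=\int_0^xd\rho_m$ for $m=1,2$, and $R_3(x)=\int_0^xR_2\,d\rho_1$, with oriented integrals. The function

$$\ell_y(x)=\int_y^x\big(R_2(z)-R_2(y)\big)\,\rho_1(dz)$$

is a linear combination of $1$, $R_1(x)$ and $R_3(x)$.

Let $J$ be the interval between $x$ and $y\neq x$. It is covered by two adjacent triadic intervals of equal length at most $3|J|$, so

$$\ell_y(x)\le\rho_1(J)\rho_2(J)\le C|J|^\gamma .$$

It also contains a triadic interval $I$ with $|I|\ge|J|/6$. Restricting the integral to the third of $I$ farthest from $y$ gives $\ell_y(x)\ge uv|I|^\gamma$. Hence $\ell_y(x)$ is comparable to $|x-y|^\gamma$, uniformly in $x$ and $y$.

Take the $2d$ continuous statistics $R_1(x_i)$ and $R_3(x_i)$. For $\pi\in\mathcal G^d_{\rm diag}$ with means $\mu_i$ and standard deviations $\sigma_i$, choose

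$$q(x)\propto\Big(1+\sum_{i=1}^d\sigma_i^{-\gamma}\ell_{\mu_i}(x_i)\Big)^{-s}.$$

In the variables $z_i=(x_i-\mu_i)/\sigma_i$, this density is within constant factors of $(1+\sum_i|z_i|^\gamma)^{-s}$, which is integrable because $\gamma s>d$. The constants do not depend on $\mu$ or $\sigma$, so $RD_\alpha(\pi,q)$ is uniformly bounded. $\square$
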